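\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem*{remark*}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{Gap}

\title{The Parallel Time of Zero-Sum Games and Large-Margin Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting, large-margin classification and several forms of robust training
reduce to approximately solving a zero-sum game. With polynomially many
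processors, first-order methods find an $\e$-equilibrium of an $n\times n$
game in parallel time $\e^{-1}\polylog(n/\e)$. We determine the best possible
exponent of $1/\e$, subject to a hypothesis on sequential computation. We
first give a deterministic algorithm with polynomial work and parallel time
$\e^{-2/3}\polylog(n/\e)$. We then prove that any smaller exponent would
parallelize all long computations, hash chains included: every program with
$S$ bits of memory and $T$ steps, for $T$ a large polynomial in $S$, could be
run in parallel time $T^{1-\Omega(1)}$ with $2^{S^{1-\Omega(1)}}$ work. This
lower bound places no restriction on how an algorithm uses the matrix. It also
identifies the optimal exponent for finding a separating halfspace under a
margin condition, which is $2/3$, and for box-simplex games, which is $1$. The
main tool is a signed fingerprint whose error is an arbitrarily high inverse
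power of the number of fingerprints used.
\end{abstract}

\section{Introduction}

Many learning algorithms solve a game in which one player weights the training
examples and the other selects a predictor. A single round of such an
algorithm is easy to distribute over many processors. The rounds themselves
have to be run one after another, and their number grows as the required
accuracy or the margin shrinks. We study how much of this sequential cost is
unavoidable when the payoff matrix is given explicitly and any polynomial
amount of work is allowed.

Multiplicative weights reach accuracy $\e$ in $O(\e^{-2}\log n)$ rounds
\cite{GK95,FS99}. Smoothing and mirror-prox reduce this to $O(\e^{-1}\log n)$
\cite{Nes05,Nem04}. To our knowledge, this is still the best parallel bound
for general games among those with polylogarithmic dependence on $n$. Long and
Servedio \cite{LS13} obtained the corresponding rate
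$\widetilde O(1/\gamma)$ for learning halfspaces with margin $\gamma$, and
asked whether the dependence on $1/\gamma$ can be made polylogarithmic.

The exponent $2/3$ has since appeared for other measures of cost. Ball
acceleration minimizes a softmax over a Euclidean ball with
$\widetilde O(\e^{-2/3})$ linear system solves \cite{CJJ+20}, which covers the
margin problem. On the simplex, it reduces a game to
$\widetilde O(\e^{-2/3})$ subproblems, which \cite{CJJS24} solve by a
sequential stochastic method. Karmarkar, O'Carroll and Sidford \cite{KOS26}
showed that $\widetilde O(\e^{-2/3})$ matrix-vector products suffice, in a
model that does not charge for the computation between products. In the same
model, Kornowski and Shamir \cite{KS25} proved lower bounds for deterministic
algorithms, including $\Omega(\gamma^{-2/3})$ for linear separation; see
\cite{DK26} for packing and covering programs. Such bounds do not limit
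parallel time, since $n$ simultaneous products reveal the entire matrix.

For explicit inputs, linear programming is P-complete, even to approximate
\cite{DLR79,Ser91}. After scaling to bounded payoffs, these reductions leave
an exponentially small gap. Algebraic proof systems give far larger gaps, as
shown by Feige and Kilian for refereed games \cite{FK97} and by Kalai, Raz and
Regev for linear programs \cite{KRR16}. Their results are evidence against
polylogarithmic time, but they do not identify an exponent.

We show that the exponent is $2/3$. The upper bound is unconditional. The
lower bound rests on a hypothesis stated in Section~\ref{sec:prelim}. Some
assumption is needed, since games could be solved in polylogarithmic time if
$\mathrm{P}=\mathrm{NC}$. Section~\ref{sec:background} recalls three standard
reductions.

In Section~\ref{sec:softmax}, we analyze an implicit multiplicative update
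with a large step size. We show that whenever the update moves the current
distribution by a small amount, it can be computed by logarithmically many
ridge regressions. In Section~\ref{sec:algorithm}, we use this to solve games
in parallel time $\e^{-2/3}\polylog(n/\e)$ (Theorem~\ref{th:upper}). The rule
for choosing the step size is that of Monteiro and Svaiter \cite{MS12}, and
entropic proximal steps with local norms are also central to \cite{KOS26}.
What we add is the computation of each step in polylogarithmic depth.

In Section~\ref{sec:lower}, we encode a computation with $T$ steps as a set of
points with margin about $T^{-3/2}$ and derive the matching lower bounds
(Theorem~\ref{th:speedup} and Corollary~\ref{cor:tight}). The scale $T^{-3/2}$
is that of the chain instances used in \cite{KS25}. The difficulty is to reach
it without listing all states of the computation. As in \cite{FK97,KRR16}, we
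replace states by algebraic fingerprints. In our encoding, using about $q$
fingerprint maps costs a factor $\sqrt q$ in the margin. An ordinary
fingerprint test errs with probability of order at least $1/q$, so $T$ steps
would force $q\gtrsim T$ and a margin of $T^{-2}$. We avoid this loss with a
signed test whose error decays as $q^{-(m-1)}$, for any constant $m$.

We begin by defining the problems and the model of computation.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and denote by $\Delta$ the probability simplex of
the appropriate dimension. The product $u\circ v$ of two vectors is taken
entrywise, as are quotients and scalar functions of vectors.

\paragraph{Problems:} All matrices below have at most $n$ rows and $n$
columns, with $n\ge2$, and $\e\in(0,1/2]$. Entries are dyadic rationals with
$O(\log(n/\e))$ bits.
\begin{itemize}
\item \emph{Zero-sum game.} Given $A$ with entries in $[-1,1]$, find
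$x,y\in\Delta$ with
\[
\gap(x,y)=\max_i (Ay)_i-\min_j (x^\top A)_j\le\e .
\]
The value of the game is $\min_{y\in\Delta}\max_i(Ay)_i$.

\item \emph{Separation with margin $\e$.} We are given a matrix whose columns
$a_j$ have Euclidean norm at most one, with the promise that some unit vector
$w^*$ satisfies $\langle w^*,a_j\rangle\ge\e$ for all $j$. Find any $w$ with
$\langle w,a_j\rangle>0$ for all $j$. Here $a_j$ is a training example
multiplied by its label.

\item \emph{Box-simplex game.} Given $B$ with columns of $\ell_1$-norm at most
one, find $z\in\Delta$ that minimizes
$\norm{Bz}_1=\max_{\norm{y}_\infty\le1}y^\top Bz$ up to an additive $\e$.
\end{itemize}

\paragraph{Parallel algorithms:} We model a parallel algorithm as a family of
Boolean circuits of fan-in two. Size measures work and depth measures parallel
time. We use the classical facts that arithmetic, iterated sums and products,
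and the solution of nonsingular rational linear systems have uniform circuits
of polynomial size and polylogarithmic depth \cite{Csa76,BCP83}. By Taylor
expansion, the same holds for computing $e^t$ to $P$ bits when $|t|\le P$.

\begin{defn}
A problem \emph{admits exponent $\alpha\ge0$} if, for some constant $C$, it is
solved with probability at least $2/3$ by randomized, possibly non-uniform,
circuits of size $O((n/\e)^C)$ and depth $O(\e^{-\alpha}\log^C(n/\e))$.
\end{defn}

\paragraph{Sequential computation:} A \emph{program} of width $S$ and length
$T$ is a list of $T$ instructions
$\omega_i\leftarrow\mathrm{NAND}(\omega_j,\omega_k)$ acting on $S$ bits. Its
input is the initial content $\omega\in\{0,1\}^S$ of these bits. It accepts if
the first bit equals one at the end.

A circuit of size $2^{O(S)}T$ can tabulate all states and compose the tables
in depth $O(S\log T)$. Our hypothesis says that, with far less work than this,
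long programs cannot all be sped up by a fixed power of their length.

\begin{hypothesis}
\label{hyp}
For all $\beta<1$ and $\delta>0$, there are arbitrarily large integers $a$
with the following property. For infinitely many $S$, some program of width
$S$ and length $T=S^a$ is not computed by any circuit of size
$2^{S^{1-\delta}}$ and depth $T^\beta$.
\end{hypothesis}

The natural candidate is the iteration of a cryptographic hash function with
an $\Omega(S)$-bit state. The sequentiality of such iterations underlies
proofs of sequential work and delay functions \cite{CP18,BBBF18}. For a random
oracle, it holds against $2^{\Omega(S)}$ queries \cite{CP18}.
Hypothesis~\ref{hyp} asks only for worst-case hardness, but it does require
hardness against nearly exponential work.

\section{Background on three reductions}
\label{sec:background}

The following facts are known. Short proofs appear in
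Appendix~\ref{app:background}. The first is von Neumann's symmetrization of a
game.

\begin{lemma}
\label{lem:sym}
Given a game $A$, let $G_{(i,j),(i',j')}=(A_{ij'}-A_{i'j})/2$. Then
$G^\top=-G$ and the entries of $G$ lie in $[-1,1]$. If $w$ is a distribution
over pairs with marginals $x$ and $y$, then the largest entry of $Gw$ equals
$\gap(x,y)/2$.
\end{lemma}

The second uses the randomized Hadamard transform \cite{AC09} to turn a
Euclidean problem into a game with bounded payoffs.

\begin{lemma}
\label{lem:hadamard}
Let $V$ be a set of at most $n$ vectors in the Euclidean unit ball of
$\Rset^d$, with $d\le n$. There are $\lambda=O(\sqrt{\log n})$ and a random
matrix $R$, with at most $4n$ rows and entries $\pm1/\lambda$, such that
\[
\max_i(Rv)_i\ge\norm{v}_2/\lambda\qquad\text{for all }v\in\Rset^d,
\]
and, with probability at least $3/4$, $\norm{Ra}_\infty\le1$ for all $a\in V$.
\end{lemma}

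The third is Bennett's reversible simulation \cite{Ben89}. A \emph{reversible
circuit} is a sequence of NOT, controlled-NOT and Toffoli gates. Each gate
permutes the possible values of at most three wires.

\begin{lemma}
\label{lem:bennett}
For any integer $h\ge1$, a program of width $S$ and length $T$ is computed by
a reversible circuit with at most $(h\lceil T^{1/h}\rceil+2)S$ wires and
$4^hT(S+1)$ gates. The circuit starts from the input padded with zeros and
leaves the output on a designated wire.
\end{lemma}

\section{Softmax potential and implicit steps}
\label{sec:softmax}

\subsection{Analysis}

By Lemma~\ref{lem:sym}, it suffices to consider a skew-symmetric matrix
$G\in[-1,1]^{N\times N}$ with $N\le n^2$. For a nonnegative vector $X$, define
\[
\Psi(X)=\ln\sum_{i=1}^N e^{(GX)_i}.
\]
Since $X^\top GX=0$, some entry of $GX$ is nonnegative. Thus,
\begin{equation}
\label{eq:psi}
0\le\max_i(GX)_i\le\Psi(X),\qquad \Psi(0)=\ln N,\qquad
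|\Psi(X)-\Psi(X')|\le\norm{X-X'}_1 .
\end{equation}
Our goal is to make $\norm{X}_1$ large while keeping $\Psi(X)$ small. Fix $X$
and let $\pi\in\Delta$ be proportional to $e^{GX}$. We consider the increment
$\eta z$, where $z$ solves
\begin{equation}
\label{eq:implicit}
z=\pi\circ e^{\eta Gz}.
\end{equation}
The vector $z$ is not normalized. The mass it loses controls both its distance
to $\pi$ and the decrease of the potential.

\begin{lemma}
\label{lem:implicit}
There is a continuously differentiable curve of positive solutions $z(\eta)$
of \eqref{eq:implicit}, for $\eta\ge0$, with $z(0)=\pi$. The function
$D(\eta)=1-\norm{z(\eta)}_1$ satisfies
\[
D(\eta)\ge\sum_i\frac{(z_i-\pi_i)^2}{2\max(z_i,\pi_i)},\qquad
|D'(\eta)|\le1,\qquad
\Psi(X+\eta z(\eta))\le\Psi(X)-D(\eta).
\]
\end{lemma}
See Appendix~\ref{app:implicit} for the proof.

\subsection{Computing a step by ridge regression}

Set $\rho=1/48$ and $c=\rho^2/8$. For $\eta>0$, let $s=\pi\circ e^{\eta G\pi}$
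be the explicit multiplicative update. Writing $z=\pi+v$,
equation~\eqref{eq:implicit} becomes $Mv=b(v)$, where
\[
Mv=\frac{v-\eta\, s\circ Gv}{\sqrt s},\qquad
b(v)=\frac{s-\pi+s\circ\left(e^{\eta Gv}-1-\eta Gv\right)}{\sqrt s}.
\]
Inverting $M$ repeatedly could take $v$ out of the region where $b$ is nearly
constant. We prevent this with a penalty that decreases geometrically, as in
the iteratively regularized Gauss--Newton method \cite{Bak92}. Let
$\norm{v}_*^2=\sum_i v_i^2/(\pi_i+s_i)$ and $r=\rho/\eta$. Starting from
$v_0=0$, let $v_{j+1}$ be any point that minimizes
\begin{equation}
\label{eq:ridge}
Q_j(v)=\norm{Mv-b(v_j)}_2^2+4^{-j}\,\norm{v}_*^2/r^2
\end{equation}
up to an additive error $2\cdot4^{-j}$.

\begin{lemma}
\label{lem:ridge}
If $\eta^2D(\eta)\le2c$, then $\eta\norm{v_j}_1\le1$ and
$\norm{\pi+v_j-z(\eta)}_1\le10\cdot2^{-j}$ for all $j\ge1$.
\end{lemma}
See Appendix~\ref{app:ridge} for the proof.

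\section{Parallel algorithm}
\label{sec:algorithm}

Let $\tau=\lceil2(1+\ln N)/\e\rceil$. We call a nonzero vector $u\ge0$
\emph{admissible} at $X$ if one of the following holds:
\begin{enumerate}
\item[(i)] $\Psi(X+u)\le\Psi(X)-c/(16\norm{u}_1^2)$;
\item[(ii)] $\norm{u}_1\ge\tau$ and $\Psi(X+u)\le\Psi(X)+1$.
\end{enumerate}
A step with $\eta^2D(\eta)$ between $c$ and $2c$ is short enough for
Lemma~\ref{lem:ridge} and long enough for (i). Algorithm~\ref{alg} looks for
one by trying a fine grid of step sizes simultaneously.

\begin{algorithm}[ht]
\caption{Parallel solution of a skew-symmetric game}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Skew-symmetric $G\in[-1,1]^{N\times N}$, accuracy $\e$.
\STATE Set $X:=0$ and $j^*:=\lceil\log_2(2560\,\tau^3/c)\rceil$.
\WHILE{$\norm{X}_1<\tau$}
\STATE Compute $\pi\propto e^{GX}$.
\FOR{all multiples $\eta$ of $c/(48\tau^2)$ in $(0,4\tau]$, in parallel}
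\STATE Compute $v_1,\dots,v_{j^*}$ from \eqref{eq:ridge}. Discard $\eta$ as
soon as $\eta\norm{v_j}_1>1$.
\STATE Set $u_\eta:=\eta\max(\pi+v_{j^*},0)$.
\ENDFOR
\STATE Select an admissible $u_\eta$ and set $X:=X+u_\eta$.
\ENDWHILE
\RETURN $X/\norm{X}_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:upper}
Algorithm~\ref{alg} stops after $O(\e^{-2/3}\log n)$ iterations and returns
$w\in\Delta$ with $\max_i(Gw)_i\le\e/2$. Zero-sum games can therefore be
solved by uniform deterministic circuits of size $(n/\e)^{O(1)}$ and depth
$\e^{-2/3}\polylog(n/\e)$. Separation with margin $\e$ can be solved by
randomized circuits with the same bounds.
\end{theorem}
The proof, including the treatment of finite precision, is in
Appendix~\ref{app:upper}.

\section{Matching lower bounds}
\label{sec:lower}

\subsection{Signed fingerprints}
\label{sec:fingerprints}

Fix integers $m\ge3$ and $k,q\ge2$. Let $\Fset$ be the smallest field of
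characteristic two with at least $(2mq^m)^2$ elements. A \emph{register} is a
tensor in $(\Fset^k)^{\otimes m}$. It stores $b=k^m\log_2|\Fset|$ bits. A
\emph{state} $f$ is a tuple of registers.

We use vectors $\xi_{i,j}\in\Fset^k$, one for each axis $i\in[m]$ and index
$j\in[q]$. A \emph{partial assignment} is a map $x\colon J\to[q]$ with
$J\subseteq[m]$, identified with the set of pairs $(i,x_i)$. We write $x_I$
for its restriction to $I\cap J$. For a tensor $w$, we denote by $w[x]$ its
contraction with $\xi_{i,x_i}$ along each axis $i\in J$.

To apply a gate, we will stop contracting the registers on which it acts, one
axis at a time. A \emph{stage} is a pair $(U,t)$, where $U$ is a set of at
most three register indices and $0\le t\le m$. In this stage, the \emph{view}
of $f$ at $x\in[q]^J$ is
\[
f|_x=\Big((f_r[x])_{r\notin U},\ (f_r[x_{J\setminus[t]}])_{r\in U}\Big).
\]
The view is linear in $f$, and $f|_x$ determines $f|_{x'}$ whenever
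$x\subseteq x'$. A view at a single pair $(i,j)$ shortens each register
outside $U$ by a factor of $k$.

\begin{lemma}
\label{lem:fingerprint}
Let $\Lambda=2^m\,m!\,(2k^m)^m$ and $\zeta=(2\Lambda/q)^{m-1}$. The vectors
$\xi_{i,j}$ can be chosen so that, for every stage, every two states $f,g$,
and every pair $(i,j)$,
\[
\Bigg|\,\E_{x}\sum_{J\subseteq[m]:\ i\in J}(-1)^{|J|+1}\,
\mathbf 1\big[\,g|_{x_J}=f|_{x_J}\big]\Bigg|\le\zeta,
\]
where $x$ is uniform in $[q]^m$ subject to $x_i=j$.
\end{lemma}

The term $J=\{i\}$ indicates whether the views at $(i,j)$ agree. The lemma
thus expresses this indicator, up to an error $\zeta$, through comparisons of
smaller views. The proof, in Appendix~\ref{app:fingerprint}, combines a
generic choice of the vectors with the sunflower lemma. Negative weights were
used to reduce error in the pseudo-distributions of \cite{BCG20}, and related
genericity conditions appear in the study of tensor codes \cite{BGM22}.

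\subsection{Encoding a computation}
\label{sec:encoding}

Fix $p\in\{1,2\}$ and a reversible circuit whose wires are packed into
registers.

\paragraph{Layers:} We unroll the circuit into layers $\ell=1,\dots,L$. Each
layer has a stage and a \emph{true state} $f^\ell$. For each gate in turn, let
$U$ be the set of registers on which it acts. We create layers with stages
$(U,0),\dots,(U,m)$ carrying the state before the gate. These are followed by
layers with stages $(U,m),\dots,(U,0)$ carrying the state after it. At the
end, we append layers $(U,0),\dots,(U,m)$ carrying the final state, where $U$
consists of the register that holds the output wire.

For every $\ell<L$, there is an axis $t_\ell$ with the following property. For
each partial assignment $x$ whose domain omits $t_\ell$, there is a bijection
$\sigma_{\ell,x}$ between the possible views at $x$ in layers $\ell$ and
$\ell+1$, independent of the input, such that
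\begin{equation}
\label{eq:transition}
\sigma_{\ell,x}(f^\ell|_x)=f^{\ell+1}|_x .
\end{equation}
Between stages $(U,t-1)$ and $(U,t)$, in either order, take $t_\ell=t$ and the
identity. Between $(U,0)$ and $(U',0)$, take any axis and the identity.
Between the two layers of stage $(U,m)$, every view contains the registers of
$U$ in full. There, take any axis and let $\sigma_{\ell,x}$ apply the gate.

\paragraph{Columns:} An \emph{atom} is a tuple $(\ell,i,j,y)$, where $y$ is
the view of some state at $(i,j)$ in the stage of layer $\ell$. It is
\emph{true} if $y=f^\ell|_{(i,j)}$. Our matrix has one column per atom, with
two exceptions. In layer $1$ we keep only the true atoms. In layer $L$ we keep
only the atoms whose output wire equals one.

\paragraph{Rows:} Let $z$ be a vector indexed by the columns, and let $m_\ell$
be the sum of its entries in layer $\ell$. For $i\in J$, $x\in[q]^J$ and a
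possible view $y$ at $x$, let $\mu_{\ell,i}(x,y)$ be the sum of
$z(\ell,i,x_i,y')$ over the views $y'$ that induce $y$ at $x$. We define a
matrix $B_0$ by listing the coordinates of $B_0z$. For all nonempty $J$ and
all such $x$ and $y$, they are
\begin{align}
&q^{-(|J|-1)/p}\big(\mu_{\ell,i}(x,y)-\mu_{\ell,\min J}(x,y)\big),
&&\ell\le L,\ i\in J,\label{eq:row1}\\
&q^{-(|J|-1)/p}\big(\mu_{\ell,\min J}(x,y)
 -\mu_{\ell+1,\min J}(x,\sigma_{\ell,x}(y))\big),
&&\ell<L,\ t_\ell\notin J,\label{eq:row2}
\end{align}
together with one coordinate $m_\ell-m_{\ell+1}$ for each $\ell<L$.

\begin{lemma}
\label{lem:gap}
There are constants $C_m,c_m>0$, depending only on $m$, for which the
following hold.
\begin{enumerate}
\item Every column of $B_0$ has $\ell_p$-norm at most $C_m$.
\item If the circuit accepts, then $B_0z=0$ for some $z\in\Delta$.
\item If the circuit rejects and $\zeta\le1/(4mL)$, then every $z\in\Delta$
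satisfies
\[
\norm{B_0z}_p\ge\frac{c_m}{L\,(qL)^{1-1/p}} .
\]
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:gap} for the proof. The condition on $\zeta$ only
requires $q$ of order $\Lambda L^{1/(m-1)}$. Taking $m$ large gives the
following theorem, proved in Appendix~\ref{app:encoding}.

\begin{theorem}
\label{th:encoding}
Let $p\in\{1,2\}$ and $\theta>0$. There exist $\delta\in(0,1)$ and $a_0$ such
that the following holds for every integer $a\ge a_0$ and all sufficiently
large $S$. Let $n=\lfloor2^{S^{1-\delta}}\rfloor$. For every program of width
$S$ and length $T=S^a$, there are matrices $B(\omega)$, for
$\omega\in\{0,1\}^S$, with these properties.
\begin{enumerate}
\item They have a common shape with at most $n$ rows and $n$ columns, and
dyadic entries with $O(\log S)$ bits. All their columns belong to one set of
at most $n$ vectors of $\ell_p$-norm at most one.
\item The map $\omega\mapsto B(\omega)$ has a circuit of size $n^{O(1)}$ and
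depth $O(S)$.
\item If the program accepts $\omega$, then $B(\omega)z=0$ for some
$z\in\Delta$.
\item If it rejects $\omega$, then
$\norm{B(\omega)z}_p\ge T^{-(2-1/p)-\theta}$ for all $z\in\Delta$.
\end{enumerate}
\end{theorem}

\subsection{Optimal exponents}

Theorem~\ref{th:encoding} turns a faster solver into a generic speedup of
programs. This implication is unconditional.

\begin{theorem}
\label{th:speedup}
Suppose that zero-sum games or separation admit an exponent below $2/3$, or
that box-simplex games admit an exponent below $1$. Then there are $\beta<1$
and $\delta>0$ such that, for every sufficiently large integer $a$ and all
sufficiently large $S$, every program of width $S$ and length $T=S^a$ has a
circuit of size $2^{S^{1-\delta}}$ and depth $T^\beta$.
\end{theorem}
See Appendix~\ref{app:speedup} for the proof. The conclusion is the negation
of Hypothesis~\ref{hyp}. Sherman's algorithm \cite{She17} solves box-simplex
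games in $\e^{-1}\polylog(n/\e)$ rounds of matrix-vector products and
entrywise operations, so they admit exponent $1$. Together with
Theorem~\ref{th:upper}, this gives our main result.

\begin{corollary}
\label{cor:tight}
Under Hypothesis~\ref{hyp}, the smallest exponent is $2/3$ for zero-sum games,
$2/3$ for separation with a margin, and $1$ for box-simplex games.
\end{corollary}

\begin{remark*}
In the hard instances, $1/\e$ is a large power of $\log n$. The lower bounds
therefore concern algorithms whose depth is polylogarithmic in the dimension.
They do not constrain depth bounds that are polynomial in $n$, such as those
of interior-point methods. For separation, the bound applies to finding a
halfspace consistent with all examples. It does not cover the learners allowed
in \cite{LS13}, which may err on a constant fraction of the distribution.
\end{remark*}

\section{Conclusion}

We gave an algorithm that solves zero-sum games in parallel time
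$\e^{-2/3}\polylog(n/\e)$ with polynomial work, and showed that a smaller
exponent would yield a generic speedup of sequential programs. Three questions
remain open. The work of our algorithm is a large polynomial, and we do not
know whether its depth can be attained with much less. Our encoding shortens
states only from $S$ to $S^{1-\delta}$ bits, and a stronger compression would
permit a weaker hypothesis. Finally, the lower bound applies to games over
density matrices, which contain ordinary games as their diagonal case, but our
algorithm does not cover them.

\begin{thebibliography}{CJJS24}
\small
\bibitem[AC09]{AC09} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss
transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem[Bak92]{Bak92} A. B. Bakushinskii. The problem of the convergence of
the iteratively regularized Gauss--Newton method. \emph{Comput. Math. Math.
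Phys.}, 1992.
\bibitem[BBBF18]{BBBF18} D. Boneh, J. Bonneau, B. B\"unz, and B. Fisch.
Verifiable delay functions. \emph{CRYPTO}, 2018.
\bibitem[BCG20]{BCG20} M. Braverman, G. Cohen, and S. Garg. Pseudorandom
pseudo-distributions with near-optimal error for read-once branching programs.
\emph{SIAM J. Comput.}, 2020.
\bibitem[BCP83]{BCP83} A. Borodin, S. Cook, and N. Pippenger. Parallel
computation for well-endowed rings and space-bounded probabilistic machines.
\emph{Information and Control}, 1983.
\bibitem[Ben89]{Ben89} C. H. Bennett. Time/space trade-offs for reversible
computation. \emph{SIAM J. Comput.}, 1989.
\bibitem[BGM22]{BGM22} J. Brakensiek, S. Gopi, and V. Makam. Lower bounds for
maximally recoverable tensor codes and higher order MDS codes. \emph{IEEE
Trans. Inf. Theory}, 2022.
\bibitem[CJJ+20]{CJJ+20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin,
Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization
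oracle. \emph{NeurIPS}, 2020.
\bibitem[CJJS24]{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A
whole new ball game: a primal accelerated method for matrix games and
minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem[CP18]{CP18} B. Cohen and K. Pietrzak. Simple proofs of sequential
work. \emph{EUROCRYPT}, 2018.
\bibitem[Csa76]{Csa76} L. Csanky. Fast parallel matrix inversion algorithms.
\emph{SIAM J. Comput.}, 1976.
\bibitem[DK26]{DK26} J. Diakonikolas and G. Kornowski. Nearly-tight oracle
complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem[DLR79]{DLR79} D. Dobkin, R. Lipton, and S. Reiss. Linear programming
is log-space hard for P. \emph{Inf. Process. Lett.}, 1979.
\bibitem[ER60]{ER60} P. Erd\H{o}s and R. Rado. Intersection theorems for
systems of sets. \emph{J. London Math. Soc.}, 1960.
\bibitem[FK97]{FK97} U. Feige and J. Kilian. Making games short. \emph{STOC},
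1997.
\bibitem[FS99]{FS99} Y. Freund and R. Schapire. Adaptive game playing using
multiplicative weights. \emph{Games Econ. Behav.}, 1999.
\bibitem[GK95]{GK95} M. Grigoriadis and L. Khachiyan. A sublinear-time
randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.},
1995.
\bibitem[KOS26]{KOS26} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving
matrix games with near-optimal matvec complexity. Preprint, 2026.
\bibitem[KRR16]{KRR16} Y. T. Kalai, R. Raz, and O. Regev. On the space
complexity of linear programming with preprocessing. \emph{ITCS}, 2016.
\bibitem[KS25]{KS25} G. Kornowski and O. Shamir. The oracle complexity of
simplex-based matrix games: linear separability and Nash equilibria.
\emph{COLT}, 2025.
\bibitem[LS13]{LS13} P. Long and R. Servedio. Algorithms and hardness results
for parallel large margin learning. \emph{JMLR}, 2013.
\bibitem[MS12]{MS12} R. Monteiro and B. Svaiter. Iteration-complexity of a
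Newton proximal extragradient method for monotone variational inequalities and
inclusion problems. \emph{SIAM J. Optim.}, 2012.
\bibitem[Nem04]{Nem04} A. Nemirovski. Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone
operators and smooth convex-concave saddle point problems. \emph{SIAM J.
Optim.}, 2004.
\bibitem[Nes05]{Nes05} Y. Nesterov. Smooth minimization of non-smooth
functions. \emph{Math. Program.}, 2005.
\bibitem[Ser91]{Ser91} M. Serna. Approximating linear programming is log-space
complete for P. \emph{Inf. Process. Lett.}, 1991.
\bibitem[She17]{She17} J. Sherman. Area-convexity, $\ell_\infty$
regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\end{thebibliography}

\appendix

\section{Background on three reductions}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The first two claims are immediate. For the third, note that
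$(Gw)_{(i,j)}=\big((Ay)_i-(x^\top A)_j\big)/2$ and maximize over $(i,j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hadamard}]
Pad the vectors with zeros so that $d\le2n$ is a power of two. Let $H$ be a
$d\times d$ Hadamard matrix and $\Sigma$ a diagonal matrix of independent
random signs. Let $\lambda$ be the least power of two above
$\sqrt{2\ln(16n^2)}$. Form $R$ by stacking $H\Sigma/\lambda$ and
$-H\Sigma/\lambda$.

Since $\norm{H\Sigma v}_2=\sqrt d\,\norm{v}_2$, we have
$\norm{H\Sigma v}_\infty\ge\norm{v}_2$, which is the first claim. By
Hoeffding's inequality, a given entry of $H\Sigma a$ exceeds $\lambda$ in
absolute value with probability at most $2e^{-\lambda^2/2}\le1/(8n^2)$. A
union bound over at most $2n^2$ entries gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bennett}]
Let $t=\lceil T^{1/h}\rceil$ and pad the program to $t^h$ steps with identity
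steps. We claim that, for any segment of $t^j$ steps computing a map $g$, the
transformation $(X,Y)\mapsto(X,Y\oplus g(X))$ of two $S$-bit blocks can be
implemented with $(2t)^j(S+1)$ gates and $j(t-1)$ scratch blocks that start and
end at zero.

For $j=0$, copy each unchanged bit with a controlled-NOT and use two gates for
the NAND. For $j\ge1$, split the segment into $t$ equal parts. Compute the
$t-1$ intermediate states into fresh scratch blocks and add the result of the
last part to $Y$. Then erase the intermediate states in reverse order. This
makes $2t-1$ calls to level $j-1$, all of which share their scratch blocks.

The lemma follows from the case $j=h$ and the bound $(2t)^h\le4^hT$.
\end{proof}

\section{Analysis of the parallel algorithm}

\subsection{Proof of Lemma~\ref{lem:implicit}}
\label{app:implicit}

Let $z$ be any positive solution of \eqref{eq:implicit}. By skew-symmetry,
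$\sum_iz_i\ln(z_i/\pi_i)=\eta z^\top Gz=0$. Therefore,
\[
1-\norm{z}_1=\sum_i\Big(z_i\ln\frac{z_i}{\pi_i}-z_i+\pi_i\Big)
\ge\sum_i\frac{(z_i-\pi_i)^2}{2\max(z_i,\pi_i)},
\]
where the inequality is Taylor's theorem for $t\mapsto t\ln t$. In particular,
$\norm{z}_1\le1$, and then \eqref{eq:implicit} gives $z\ge e^{-\eta}\pi$.

The Jacobian of $z\mapsto\ln(z/\pi)-\eta Gz$ is $\diag(1/z)-\eta G$. It is
invertible because its symmetric part is positive definite. The implicit
function theorem yields a curve of solutions starting at $z(0)=\pi$.
Differentiating along this curve gives $\dot z/z-\eta G\dot z=Gz$. Taking the
inner product with $\dot z$,
\[
\sum_i\frac{\dot z_i^2}{z_i}=\dot z^\top Gz\le\norm{\dot z}_1
\le\Big(\sum_i\frac{\dot z_i^2}{z_i}\Big)^{1/2}.
\]
Thus, $\norm{\dot z}_1\le1$ and $|D'|\le1$. On a bounded interval, the curve
is Lipschitz and stays in a compact subset of the positive orthant. It
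therefore extends to all $\eta\ge0$. Finally,
\[
\Psi(X+\eta z)-\Psi(X)=\ln\sum_i\pi_ie^{\eta(Gz)_i}=\ln(1-D)\le-D. \qed
\]

\subsection{Proof of Lemma~\ref{lem:ridge}}
\label{app:ridge}

Let $z=z(\eta)$ and $v^*=z-\pi$, so that $Mv^*=b(v^*)$.

\paragraph{Size of the solution:} By Lemma~\ref{lem:implicit} and the
assumption,
\[
\sum_i\frac{(v^*_i)^2}{\max(z_i,\pi_i)}\le2D(\eta)\le\frac{r^2}{2}.
\]
Since $\sum_i\max(z_i,\pi_i)\le2$, the Cauchy--Schwarz inequality gives
$\norm{v^*}_1\le r$. As $z=s\circ e^{\eta Gv^*}$, each ratio $s_i/z_i$ lies in
$[e^{-\rho},e^\rho]\subset[1/2,2]$. It follows that
$\max(z_i,\pi_i)\le2(\pi_i+s_i)$ and $\norm{s}_1\le2$. Hence,
\begin{equation}
\label{eq:norms}
\norm{v^*}_*\le r,\qquad\text{and}\qquad
\norm{v}_1\le2\norm{v}_*\ \text{ for all }v .
\end{equation}

\paragraph{Variation of $b$:} Skew-symmetry removes the cross term in
\begin{equation}
\label{eq:pyth}
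\norm{Mv}_2^2=\norm{v/\sqrt s}_2^2+\eta^2\norm{\sqrt s\circ Gv}_2^2 .
\end{equation}
If $\norm{v}_*\le2r$, then $\norm{\eta Gv}_\infty\le\eta\norm{v}_1\le4\rho$.
The function $t\mapsto e^t-1-t$ is $8\rho$-Lipschitz on $[-4\rho,4\rho]$. For
such $v$, we obtain
\begin{equation}
\label{eq:contract}
\norm{b(v)-b(v^*)}_2\le8\rho\,\eta\norm{\sqrt s\circ G(v-v^*)}_2
\le\tfrac16\norm{M(v-v^*)}_2 .
\end{equation}

\paragraph{Induction:} We show that $\norm{b(v_j)-b(v^*)}_2\le2^{-j}$ for all
$j\ge0$. For $j=0$, the left-hand side is at most
$\rho^2\norm{s}_1^{1/2}\le1$. Suppose the bound holds for $j$. By
\eqref{eq:norms}, $Q_j(v^*)\le2\cdot4^{-j}$, so $Q_j(v_{j+1})\le4\cdot4^{-j}$.
This implies
\[
\norm{v_{j+1}}_*\le2r,\qquad
\norm{M(v_{j+1}-v^*)}_2\le2\cdot2^{-j}+\norm{b(v_j)-b(v^*)}_2\le3\cdot2^{-j}.
\]
Inequality~\eqref{eq:contract} now gives the bound for $j+1$.

The last display also shows that $\eta\norm{v_{j+1}}_1\le4\rho\le1$. Combined
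with \eqref{eq:pyth} and the Cauchy--Schwarz inequality, it gives
\[
\norm{v_{j+1}-v^*}_1\le\norm{s}_1^{1/2}\norm{M(v_{j+1}-v^*)}_2
\le10\cdot2^{-(j+1)}. \qed
\]

\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

\paragraph{Existence of an admissible step:} Let $\phi(\eta)=\eta^2D(\eta)$.
By Lemma~\ref{lem:implicit}, $0\le D(\eta)\le\eta$, so
$|\phi'|\le3\eta^2\le48\tau^2$ on $[0,4\tau]$. Thus, $\phi$ changes by at most
$c$ between consecutive grid points, and $\phi(0)=0$.

Let $\eta$ be the first grid point with $\phi(\eta)\ge c$, or $\eta=4\tau$ if
there is none. In both cases, $\phi(\eta)\le2c$. Also
$D(\eta)^3\le\phi(\eta)\le2c$, so $D(\eta)\le1/4$. The vector
$u^*=\eta z(\eta)$ therefore has $\norm{u^*}_1\ge3\eta/4$. By
Lemma~\ref{lem:ridge}, this $\eta$ is not discarded, and
\[
\norm{u_\eta-u^*}_1\le40\,\tau\,2^{-j^*}\le\frac{c}{64\tau^2}.
\]

Suppose first that $\phi(\eta)\ge c$. Then $\eta\ge c^{1/3}$, which gives
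$\norm{u_\eta}_1\ge\eta/2$. By Lemma~\ref{lem:implicit} and \eqref{eq:psi},
\[
\Psi(X)-\Psi(X+u_\eta)\ge\frac{c}{\eta^2}-\frac{c}{64\tau^2}
\ge\frac{3c}{4\eta^2}\ge\frac{3c}{16\norm{u_\eta}_1^2},
\]
so (i) holds. Otherwise $\eta=4\tau$. Then $\norm{u_\eta}_1\ge2\tau$ and
$\Psi$ increases by at most $1/2$, so (ii) holds. In either case, the
condition holds with slack $\Omega(\tau^{-2})$.

\paragraph{Number of iterations:} A step of type (ii) ends the loop. Let
$u_1,\dots,u_J$ be all steps but the last. They are of type (i), and
$\sum_j\norm{u_j}_1<\tau$. By \eqref{eq:psi},
$\sum_j\norm{u_j}_1^{-2}\le(16/c)\ln N$. H\"older's inequality yields
\[
J\le\Big(\sum_j\norm{u_j}_1\Big)^{2/3}\Big(\sum_j\norm{u_j}_1^{-2}\Big)^{1/3}
=O(\e^{-2/3}\log n).
\]
At the end, $\Psi(X)\le1+\ln N$ and $\norm{X}_1\ge\tau$. Hence,
$\max_i(Gw)_i\le\e/2$. By Lemma~\ref{lem:sym}, the marginals of $w$ solve the
original game.

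\paragraph{Depth and precision:} Inside the loop, $\norm{X}_1<\tau$. Thus,
$\pi_i\ge e^{-2\tau}/N$ and $|\ln(s_i/\pi_i)|\le4\tau$. The discarding rule
ensures that $\norm{\eta Gv_j}_\infty\le1$. For some $P=O(\tau+\log N)$, the
coefficients of each $Q_j$ are therefore at most $2^P$ in absolute value. By
\eqref{eq:pyth}, the eigenvalues of its Hessian are at least $2^{-P}$.

It follows that computing these coefficients to $O(P)$ bits, solving the
normal equations, and rounding the solution to $O(P)$ bits meets the tolerance
in \eqref{eq:ridge}. The slack found above allows us to round the candidates
$u_\eta$, and to certify one of them as admissible, at the same precision. The
vector $X$ is stored exactly as the sum of the rounded steps, so errors do not
accumulate.

Each iteration runs $O(\tau^3)$ branches in parallel. A branch consists of
$O(\log\tau)$ successive linear solves and evaluations of exponentials. An
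iteration thus has size $(n/\e)^{O(1)}$ and depth $\polylog(n/\e)$.

\paragraph{Separation:} Let $B$ be the matrix with columns $a_j$, and draw $R$
as in Lemma~\ref{lem:hadamard}. With probability at least $3/4$, the entries
of $A=RB$ lie in $[-1,1]$. The margin promise gives $\norm{Bz}_2\ge\e$ for all
$z\in\Delta$, so the value of $A$ is at least $\e/\lambda$. Solving this game
to accuracy $\e/(2\lambda)$ gives $x$ with $(x^\top RB)_j\ge\e/(2\lambda)$ for
all $j$. The vector $w=R^\top x$ is a solution. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Lemma~\ref{lem:fingerprint}}
\label{app:fingerprint}

Let $K=2k^m$. Call points $x^1,\dots,x^K\in[q]^I$ \emph{scattered} if their
values are pairwise distinct in every coordinate $i\in I$.

\paragraph{Choice of the vectors:} We claim that the $\xi_{i,j}$ can be chosen
with the following property.
\begin{quote}
$(*)$ For every nonempty $I\subseteq[m]$, no nonzero tensor
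$w\in(\Fset^k)^{\otimes I}$ satisfies $w[x^1]=\dots=w[x^K]=0$ at scattered
points $x^1,\dots,x^K\in[q]^I$.
\end{quote}
Draw the vectors independently and uniformly. Contracting one axis of a
nonzero tensor with a uniform vector gives zero with probability at most
$1/|\Fset|$. So, for fixed $w\ne0$ and $x$, we have $w[x]=0$ with probability
at most $m/|\Fset|$. Scattered points use disjoint sets of vectors, so these
events are independent. By a union bound over $I$, $w$ and the points, $(*)$
fails with probability at most
\[
2^m\,|\Fset|^{k^m}q^{mK}\Big(\frac{m}{|\Fset|}\Big)^K
=2^m\Big(\frac{mq^m}{\sqrt{|\Fset|}}\Big)^K\le2^{m-K}<1 .
\]
Fix vectors that satisfy $(*)$.

\paragraph{Few minimal zeros:} Fix a stage $(U,t)$ and let $v=g-f$. Let $Z$ be
the set of partial assignments $x$ with $v|_x=0$. This set is closed under
extension. We claim that it has at most $\Lambda$ minimal elements.

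Otherwise, more than $m!\,K^m$ minimal elements share a domain $J$. The
sunflower lemma \cite{ER60} states that any family of more than $j!\,(K-1)^j$
sets of size $j$ contains $K$ sets whose pairwise intersections all coincide.
We obtain minimal elements $x^1,\dots,x^K$ with common pairwise intersection
$x^0$. Let $I$ be the set of axes in $J$ on which $x^0$ is undefined. It is
nonempty, and $x^1_I,\dots,x^K_I$ are scattered.

We show that $x^0\in Z$, which contradicts minimality. Fix a register $r$ and
let $w$ be its component in $v|_{x^0}$. Let $I_r=I$ if $r\notin U$, and
$I_r=I\setminus[t]$ if $r\in U$. The component of register $r$ in $v|_{x^h}$
is $w[x^h_{I_r}]$, and it vanishes for each $h\in[K]$. If $I_r$ is empty, this
says that $w=0$. If not, fix any indices on the axes of $w$ outside $I_r$. The
resulting tensor on $I_r$ vanishes at $K$ scattered points, so it is zero by
$(*)$. Hence $w=0$ in both cases, and the claim follows.

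\paragraph{Cancellation:} Call a pair $(i',j')$ \emph{special} if it belongs
to a minimal element of $Z$. Each axis has at most $\Lambda$ special pairs.
Suppose that $(i',x_{i'})$ is not special for some $i'\ne i$. Then, for every
$J$, we have $x_J\in Z$ if and only if $x_{J\cup\{i'\}}\in Z$. The terms of
the sum in the lemma cancel in pairs.

The sum can thus be nonzero only if all $m-1$ pairs $(i',x_{i'})$ with
$i'\ne i$ are special. This has probability at most $(\Lambda/q)^{m-1}$. Since
the sum has $2^{m-1}$ terms, its expectation is at most $\zeta$ in absolute
value. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}
\label{app:gap}

\paragraph{Part 1:} Fix $\ell$, $J$ and $i\in J$. An atom contributes to at
most $q^{|J|-1}$ of the quantities $\mu_{\ell,i}(x,y)$, because it fixes $x_i$
and determines $y$ from $x$. After scaling by $q^{-(|J|-1)/p}$, this
contribution has $\ell_p$-norm at most one. Since $\sigma_{\ell,x}$ is a
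bijection, the same holds for the second term of \eqref{eq:row2}. Each column
is a sum of $O(m2^m)$ such contributions and at most two entries $\pm1$.

\paragraph{Part 2:} If the circuit accepts, all $Lmq$ true atoms are columns.
Let $z$ be uniform on them. Then $m_\ell=1/L$, and for every $i\in J$,
\[
\mu_{\ell,i}(x,y)=\mathbf 1\big[y=f^\ell|_x\big]/(Lmq).
\]
The coordinates \eqref{eq:row1} vanish since this does not depend on $i$. The
coordinates \eqref{eq:row2} vanish by \eqref{eq:transition} and the
bijectivity of $\sigma_{\ell,x}$.

\paragraph{Part 3:} Fix $z\in\Delta$ and let $\kappa=q^{1-1/p}$. Let $e_\ell$
be the $\ell_p$-norm of the coordinates of $B_0z$ indexed by $\ell$. For
$i\in J$, define
\[
P_{\ell,i,J}=q^{-(|J|-1)}\sum_{x\in[q]^J}\mu_{\ell,i}(x,f^\ell|_x),\qquad
P_{\ell,J}=P_{\ell,\min J,J},\qquad
\Phi_\ell=\sum_{J\ne\emptyset}(-1)^{|J|+1}P_{\ell,J}.
\]
The quantity $\Phi_\ell$ is a signed estimate of the mass that $z$ places on
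the true state in layer $\ell$. We bound its change from one layer to the next
and then evaluate it at both ends.

The difference $P_{\ell,i,J}-P_{\ell,J}$ is $\kappa^{-(|J|-1)}$ times a sum of
$q^{|J|}$ distinct coordinates \eqref{eq:row1}. If $t_\ell\notin J$, then by
\eqref{eq:transition} the same is true of $P_{\ell,J}-P_{\ell+1,J}$ and the
coordinates \eqref{eq:row2}. By H\"older's inequality, such a sum is at most
$\kappa^{|J|}e_\ell$ in absolute value. Therefore,
\begin{equation}
\label{eq:close}
|P_{\ell,i,J}-P_{\ell,J}|\le\kappa e_\ell,\qquad\text{and}\qquad
|P_{\ell,J}-P_{\ell+1,J}|\le\kappa e_\ell\ \text{ if }t_\ell\notin J .
\end{equation}

Next, consider an atom $(\ell,i,j,y)$ with $y=g|_{(i,j)}$. Its coefficient in
$P_{\ell,i,J}$ is the probability that $g|_{x_J}=f^\ell|_{x_J}$, for $x$
uniform subject to $x_i=j$. Applying Lemma~\ref{lem:fingerprint} to each atom
shows that, for every axis $i$,
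\begin{equation}
\label{eq:axis}
\Big|\sum_{J\ni i}(-1)^{|J|+1}P_{\ell,i,J}\Big|\le\zeta m_\ell .
\end{equation}

Split $\Phi_\ell-\Phi_{\ell+1}$ according to whether $J$ contains $t_\ell$.
For the sets that do not, use the second bound in \eqref{eq:close}. For those
that do, use the first bound and \eqref{eq:axis}, with $i=t_\ell$, in each of
the two layers. This gives
\begin{equation}
\label{eq:drift}
|\Phi_\ell-\Phi_{\ell+1}|
\le2^m\kappa\,(e_\ell+e_{\ell+1})+\zeta\,(m_\ell+m_{\ell+1}).
\end{equation}

In layer $L$, every view contains the output wire. This wire equals one in
every column, but it equals zero in $f^L$ since the circuit rejects. Thus,
$\Phi_L=0$.

In layer $1$, all columns are true atoms. So $P_{1,i,J}=\nu_i$, where $\nu_i$
is the total mass of the atoms of that layer with axis $i$. The signs of the
sets with $\min J=i$ sum to zero unless $i=m$, which gives $\Phi_1=\nu_m$. By
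\eqref{eq:close} with $J=[m]$, any two of the $\nu_i$ differ by at most
$2\kappa e_1$. Let $E=\sum_\ell e_\ell$. Some layer has mass at least $1/L$,
and $|m_\ell-m_{\ell+1}|\le e_\ell$, so $\sum_i\nu_i=m_1\ge1/L-E$. It follows
that
\[
\Phi_1\ge\frac1m\sum_i\nu_i-2\kappa e_1\ge\frac1{mL}-3\kappa E .
\]

Summing \eqref{eq:drift} over $\ell$ gives $\Phi_1\le2^{m+1}\kappa E+2\zeta$.
Since $\zeta\le1/(4mL)$, we conclude that
\[
(2^{m+1}+3)\,\kappa E\ge\frac1{2mL}.
\]
The result follows from $E\le L^{1-1/p}\norm{B_0z}_p$. \qed

\subsection{Proof of Theorem~\ref{th:encoding}}
\label{app:encoding}

Choose $m\ge3$ with $1/(m-1)\le\theta$, and set $\delta=1/(5m)$. Below,
implied constants may depend on $m$ and $a$.

\paragraph{Parameters:} Apply Lemma~\ref{lem:bennett} with $h=4ma$. The
reversible circuit has $W=O(S^{1+1/(4m)})$ wires and $O(S^{a+1})$ gates, so
$L=O(S^{a+1})$. Let $k=\lceil S^{1/(2m)}\rceil$, which gives
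$\Lambda=O(S^{m/2})$. Let $q$ be the least power of four above
$2\Lambda(4mL)^{1/(m-1)}$. Then,
\[
\zeta\le\frac1{4mL},\qquad q=O\big(S^{m/2+\theta(a+1)}\big),\qquad
b=O(\sqrt S\log S).
\]
Let $B(\omega)$ be the matrix $B_0$ for the input $\omega$, divided by a fixed
power of two larger than $C_m$. Its entries are dyadic with $O(\log S)$ bits,
and its columns have $\ell_p$-norm at most one.

\paragraph{Size:} There are $\lceil W/b\rceil$ registers. A view at a nonempty
partial assignment therefore has at most $W/k+4b=O(S^{1-1/(4m)})$ bits. All
other indices of an atom or a row take $S^{O(1)}$ values. For large $S$, the
number of rows and the total number of atoms, kept or not, are at most $n$. The
vector attached to an atom does not depend on $\omega$. This proves Part~1.

\paragraph{Computation:} Only the $mq$ columns of layer $1$ depend on
$\omega$. Each is determined by a view $f^1|_{(i,j)}$. This view is an
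$\Fset_2$-linear function of $\omega$ with at most $\log_2n$ bits. A circuit
can compute it and look the column up in a hardwired table, in size $n^{O(1)}$
and depth $O(S)$. This proves Part~2.

\paragraph{Gap:} Part~3 follows from Part~2 of Lemma~\ref{lem:gap}. For
Part~4, note that
\[
L(qL)^{1-1/p}\le L^{2-1/p}\sqrt q
=O\big(T^{2-1/p}\,S^{2+m/4+\theta(a+1)/2}\big).
\]
Choose $a_0$ so that $2+m/4+\theta(a+1)/2<\theta a$ for all $a\ge a_0$. The
claim then follows from Part~3 of Lemma~\ref{lem:gap} for all large $S$. \qed

\subsection{Proof of Theorem~\ref{th:speedup}}
\label{app:speedup}

Take $p=2$ for zero-sum games and separation, and $p=1$ for box-simplex games.
In each case, the assumed exponent satisfies $\alpha(2-1/p)<1$. Choose
$\theta>0$ and $\beta$ with
\[
\alpha(2-1/p+2\theta)<\beta<1 .
\]
Apply Theorem~\ref{th:encoding} with this $\theta$, and denote its constant
$\delta$ by $\delta_0$. Let $a\ge\max(a_0,1/\theta)$. Fix a program of width
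$S$ and length $T=S^a$, and set
\[
\gamma=T^{-(2-1/p)-\theta},\qquad \e=\gamma\,T^{-\theta}\le\gamma/S .
\]
One call to the assumed solver, with accuracy $\e$, decides whether the
program accepts $\omega$.
\begin{itemize}
\item \emph{Zero-sum game.} Apply Lemma~\ref{lem:hadamard} to the set of all
possible columns, and hardwire a matrix $R$ that has both properties. The game
$A=RB(\omega)$ has entries in $[-1,1]$. If the program accepts, its value is
zero. If the program rejects, its value is at least $\gamma/\lambda$, which
exceeds $2\e$ because $\lambda=O(\sqrt S)$. For the returned strategy $y$, the
number $\max_i(Ay)_i$ lies between the value and the value plus $\e$. It
distinguishes the two cases.

\item \emph{Separation.} If the program rejects, the convex hull of the
columns is at distance at least $\gamma$ from the origin. The direction of its
closest point has margin at least $\gamma\ge\e$, so the solver returns a
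separating vector. If the program accepts, the hull contains the origin and no
separating vector exists. It suffices to check the returned vector.

\item \emph{Box-simplex game.} The returned $z$ satisfies
$\norm{B(\omega)z}_1\le\e$ if the program accepts, and
$\norm{B(\omega)z}_1\ge\gamma>2\e$ if it rejects.
\end{itemize}

Run $O(S)$ independent copies in parallel and take a majority vote, so that
the error probability falls below $2^{-S}$. Some fixed choice of the random
bits is then correct for all $2^S$ inputs.

For large $S$, the resulting deterministic circuit has size
$(n/\e)^{O(1)}\le2^{S^{1-\delta_0/2}}$. Since $\log(n/\e)=O(S)$, its depth is
\[
O\big(\e^{-\alpha}S^{C'}\big)=O\big(T^{\alpha(2-1/p+2\theta)+C'/a}\big),
\]
for a constant $C'$ that does not depend on $a$. This is at most $T^\beta$ for
every sufficiently large $a$ and all sufficiently large $S$. The theorem
follows with $\delta=\delta_0/2$. \qed

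\end{document}
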